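# The Cost of Quantizing the Feedback of a Finite State Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite-state channels whose encoder receives an $L$-valued function of each output letter, and ask how much of the perfect-feedback capacity the best such function must lose. Suppose that the channel has $a\ge2$ inputs and $k\ge2$ states, and that every next state has probability at least $\gamma>0$ given the previous state, the input and the output. We show that some time-invariant function loses at most $KL^{-2/(ak^2-1)}$, where $K$ depends only on $a$, $k$ and $\gamma$. For every $a$ and $k$ and all sufficiently small $\gamma$, we prove a matching worst-case lower bound. It holds for channels with i.i.d. states and no intersymbol interference (ISI), even if the function may vary with time.

The constant cannot in general be made independent of $\gamma$. We construct binary-input channels with ISI, six states and any number of outputs, on which every time-invariant feedback function that merges two letters reduces the capacity from nearly one bit to nearly zero. A periodic one-bit function retains nearly one bit.

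**Keywords:** Feedback capacity, finite-state channel, quantized feedback, directed information, code-tree.

## I. Introduction

A memoryless channel reaches its feedback capacity with no feedback at all [1]. A finite-state channel (FSC) may need some, and Permuter, Weissman and Goldsmith [2] supplied a framework in which to ask how much. In their model the encoder learns a fixed function $z(y_i)$ of each output. They extended Gallager's coding theorem [3] to this setting by means of Massey's directed information [4]. They also showed that if the decoder sees the state of a strongly connected FSC, then feeding back the state is as good as feeding back the whole output. For such a channel with $k$ states, $k$ feedback levels suffice, however large the output alphabet is.

This paper determines what becomes of that conclusion when the state is hidden. A small example shows the difficulty. Let the input and the state be binary, and let each output announce a random table of four numbers $\theta(x,s)$. Suppose that the next state equals 1 with probability $\theta(x_i,s_{i-1})$. The encoder's posterior on the state is a single number, which suggests a scalar quantizer and a loss of order $L^{-2}$. But the quantizer sees neither the input nor the earlier outputs, so it cannot tell which combination of the table entries will be needed.

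In general, an output letter $y$ of a channel with $a$ inputs is described by the $ak^2$ numbers $P(y,s'|x,s)$. We show that all $ak^2-1$ ratios among them can matter to the encoder. Under a fixed, sufficiently small positivity bound on the state transitions, the worst-case loss has exact order $L^{-2/(ak^2-1)}$. With two inputs and two states this is $L^{-2/7}$. If the positivity bound is not fixed and ISI is allowed, then no number of levels that depends only on $a$ and $k$ guarantees a positive fraction of the feedback capacity.

Earlier work on finite-rate feedback, such as that of Lau, Liu and Chen [5], concerns the quantization of receiver state information on memoryless and block-fading channels. Asnani, Permuter and Weissman [6] gave multi-letter formulas for FSCs with cost-constrained feedback sampling.

The closest quantitative results concern the output of a memoryless channel with a fixed input distribution. Tal [7] and Kartowsky and Tal [8] showed that reducing this output to $L$ letters costs $\Theta(L^{-2/(a-1)})$ in mutual information in the worst case. There the loss occurs at the decoder. Here the decoder keeps the full output, so a lower bound must control every feedback strategy of the encoder. We know of no earlier bounds of this kind for feedback over a channel with a hidden state.

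Several of our tools are borrowed.

- Lemma 4 adapts a convexity argument from partially observed control [9].
- Lemma 7 builds on Dudley's approximation of convex bodies [10] and on the counting of Macbeath regions by polar volumes [11]. We use it as a tool and claim no priority for it.
- Section VII uses a race between two exponentially rare events. This device comes from probabilistic automata [12], [13], and Elkouss and Pérez-García [14] applied it to channels.

Section II fixes the model and Section III states the results. Section IV establishes two properties of directed information. Section V constructs the quantizer, and Section VI proves that its loss has the best possible order. Section VII presents the channel that needs every output letter, and Section VIII concludes.

## II. Channel Models and Preliminaries

Logarithms are natural. An FSC is a law $P(y,s'|x,s)$ on finite alphabets, where $s$ is the previous state and $s'$ is the new one. Throughout,
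$$a=|\mathcal X|\ge2,\qquad k=|\mathcal S|\ge2,\qquad d=ak^2-1 .$$
As in [2], the channel has *no ISI* if $P(s'|x,s)$ does not depend on $x$. The output may still depend on both $s$ and $s'$.

**Definition 1.** An FSC is *$\gamma$-positive* if $P(y,s'|x,s)\ge\gamma P(y|x,s)$ for all $x,s,y,s'$.

For example, a Markov fading channel $P(s'|s)P(y|x,s)$ is $\gamma$-positive when all $P(s'|s)\ge\gamma$. The definition also allows ISI.

We describe an output letter by the array $A_y(x,s,s')=P(y,s'|x,s)$, so that merging letters adds their arrays. For any array $A$, we write $|A|$ for the sum of the absolute values of its entries. Its block $A^x$ is viewed either as a $k\times k$ matrix or as an array that vanishes at other inputs. Distributions on the states are row vectors, and $\mathbf 1$ is the all-ones column.

A *schedule* $\mathbf z=(z_1,z_2,\dots)$ is a sequence of functions on $\mathcal Y$, fixed in advance. The input $x_i$ depends on the message and on $z_1(y_1),\dots,z_{i-1}(y_{i-1})$. The decoder sees $y^N$. The capacity $C(\mathbf z)$ is the supremum of the rates at which the error probability tends to zero from every initial state, which neither terminal knows. We write $C(z)$ when all $z_i=z$, and $C_{FB}$ when $z$ is the identity.

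We use two facts from [2]. Let
$$\underline C_N(z)=\frac1N\max_{Q(x^N\|z^{N-1})}\min_{s_0}I(X^N\to Y^N|s_0),\qquad I(X^N\to Y^N)=\sum_{i=1}^N I(X^i;Y_i|Y^{i-1}).$$
Then for every FSC,
$$C(z)=\lim_{N\to\infty}\underline C_N(z),\qquad C(z)\ge \underline C_N(z)-\frac{\log k}{N}. \tag{1}$$
Moreover, for every schedule and every initial distribution,
$$C(\mathbf z)\le\liminf_{N\to\infty}\frac1N\max I(X^N\to Y^N), \tag{2}$$
where the maximum is over the input policies that use that schedule. The achievability in (1) is proved in [2, Sec. V]. Both converses follow from the Fano argument of [2, Sec. VI], which applies to each initial distribution and does not use time invariance.

A *code-tree* of depth $n$ assigns an input to every output string of length less than $n$. Its *root* is the first input. Input policies correspond to random code-trees. If $T$ is the subtree used after the outputs $y^i$, then $T$ is independent of $S_i$ given $(X^i,y^i)$, and
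$$\sum_{j=i+1}^N I(X^j;Y_j|Y_{i+1}^{j-1},y^i)=I(X^i,T;Y_{i+1}^N|y^i). \tag{3}$$
This follows from the chain rule, since $H(Y_j|Y^{j-1},X^i,T)=H(Y_j|Y^{j-1},X^j)$. The identity also holds when both sides are stopped at a stopping time of the outputs. With perfect feedback, the law of $T$ given $X^i$ can be chosen separately for each $y^i$.

For a law $m$ of a pair $(U,S_0)$, where $U$ is known only to the encoder, define
$$\Psi_n(m)=\max_{Q(t|u)}I(U,T;Y^n).$$
Here $T$ ranges over code-trees of depth $n$ and is independent of $S_0$ given $U$. If $U$ is constant and $S_0\sim b$, we write $\Psi_n(b)$. This is the maximal directed information with perfect feedback.

## III. Main Results

- **Achievability.** A single time-invariant function approaches the feedback capacity at a rate that does not depend on the output alphabet.

**Theorem 1.** There is a constant $K=K(a,k,\gamma)$ such that, for every $\gamma$-positive FSC and every $L\ge1$, some function $z$ with at most $L$ values satisfies
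$$C(z)\ge C_{FB}-KL^{-2/(ak^2-1)} .$$

- **Converse.** The exponent cannot be improved for any $a$ and $k$, even on indecomposable channels without ISI.

**Theorem 2.** For all $a,k\ge2$ there are $\gamma_0,c>0$ with the following property. For every $L\ge1$ there is a $\gamma_0$-positive FSC with $P(s'|x,s)=1/k$ such that
$$C(\mathbf z)\le C_{FB}-cL^{-2/(ak^2-1)}$$
for every schedule of functions with at most $L$ values each.

Thus, for fixed $\gamma\le\gamma_0$, coming within $\epsilon$ of $C_{FB}$ takes $\frac{ak^2-1}{2}\log_2\frac1\epsilon+O(1)$ feedback bits per channel use in the worst case.

- **No uniform bound.** The dependence on $\gamma$ cannot be removed, and time invariance alone can cost almost the whole capacity.

**Theorem 3.** For every $M\ge2$ and $\epsilon>0$ there is an FSC with two inputs, six states and output alphabet $\mathbb Z_M$, which is $\gamma$-positive for some $\gamma>0$, such that:

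1. $C(z)\le\epsilon$ for every function $z$ that is not one-to-one;
2. the schedule $z_i(y)=1\{y\equiv i \bmod M\}$ gives $C_{FB}\ge C(\mathbf z)\ge\log2-\epsilon$.

The channel in Theorem 3 has ISI.

## IV. Properties of Directed Information

The first lemma says that, with perfect feedback, the past changes the value of the future by only a bounded amount.

**Lemma 4.** *Bounded value of the past.* For a $\gamma$-positive FSC, let $v_n=n\underline C_n(\mathrm{id})$ and $v_0=0$. Then for all $n$ and $m$,
$$|\Psi_n(m)-v_n|\le K_0:=\log k+\gamma^{-1}\log(ak^2).$$
In particular, $\Psi_n(b)/n\to C_{FB}$ for every $b$.

*Proof.* Let $V_n(b)=\max_Q\sum_s b(s)I_Q(T;Y^n|S_0=s)$, where $T\sim Q$ is independent of $S_0$. This function is convex in $b$, and its minimum is $v_n$ by the minimax theorem. Write $v_n+\sigma_n$ for its maximum. Conditioning on $S_0$ changes a mutual information by at most $\log k$, and $Y^n$ is independent of $U$ given $(S_0,T)$. Hence
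$$|\Psi_n(b)-V_n(b)|\le\log k,\qquad v_n-\log k\le\Psi_n(m)\le v_n+\sigma_n+\log k .$$

To bound $\sigma_n$, take a policy that attains $\Psi_{n+1}(b)$, and let $b_1$ be the law of $S_1$ given $(X_1,Y_1)$. Then
$$\begin{aligned}
V_{n+1}(b)&\overset{(a)}\le \log k+I(X_1;Y^{n+1})+I(T;Y_2^{n+1}|X_1,Y_1)\\
&\le\log(ak^2)+\mathbf E\,V_n(b_1)\\
&\overset{(b)}\le\log(ak^2)+v_n+(1-\gamma)\sigma_n .
\end{aligned}$$
Step (a) uses (3). For (b), all entries of $b_1$ are at least $\gamma$, so $b_1$ is a mixture that gives weight $\gamma$ to a minimizer of $V_n$.

Since $v_{n+1}\ge v_n$, we obtain $\sigma_{n+1}\le\log(ak^2)+(1-\gamma)\sigma_n$. As $\sigma_0=0$, the bound follows. The last assertion follows from (1). ∎

The second lemma gives derivative bounds that do not depend on the number of outputs or of code-trees.

**Lemma 5.** *Smoothness.* Let $(U,S,T)$ have law $m(u,s)Q(t|u)$, and let $Y$ be the output of a fixed channel with input $(S,T)$. Let $m$ and $Q$ depend on real parameters. Suppose that the first and second partial derivatives of each entry are at most $\Lambda$ times that entry in absolute value, and that $I(U,S,T;Y)\le\Lambda$. Then the first and second partial derivatives of $I(U,T;Y)$ are bounded by a constant that depends only on $\Lambda$ and $k$.

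*Proof.* Relative derivative bounds of this kind are preserved, with new constants, under products, marginals and conditioning. For a fixed channel $W$ with input law $\omega$ and output law $R$,
$$\partial I=\sum_j\partial\omega_j\,D(W_j\|R),\qquad
\partial\partial' I=\sum_j\partial\partial'\omega_j\,D(W_j\|R)-\sum_y\frac{\partial R(y)\,\partial'R(y)}{R(y)} .$$
If $\omega$ has relative bound $\Lambda'$, these are at most $\Lambda'I$ and $\Lambda'I+\Lambda'^2$ in absolute value. Apply this to each mutual information on the right of
$$I(U,T;Y)=I(U,S,T;Y)-\sum_{u,t}P(u,t)\,I(S;Y|u,t),$$
and use $I(S;Y|u,t)\le\log k$. ∎

## V. Proof of Achievability

Let $P^z$ be the channel with output $z(Y)$. It is again $\gamma$-positive. The decoder can apply $z$ itself, so $C(z)$ is at least the perfect-feedback capacity of $P^z$. The proof of Theorem 1 has two parts.

- We replace $P$ by $P^z$ one time step at a time, and bound each loss by the Jensen gap of a convex function.
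- We choose one partition of $\mathcal Y$ that makes all these gaps small.

In this section, $K$ denotes constants that depend only on $a,k,\gamma$.

### A. Merging letters at one time step

Fix $N$ and a uniform initial state. Let $J_i$ be the maximal directed information with perfect feedback when $P^z$ acts in the first $i$ steps and $P$ acts afterwards.

Take a policy that attains $J_{i-1}$, and put $n=N-i$. Write $\mathbf y$ for the first $i-1$ outputs and $u$ for $x^i$. Let $b_{\mathbf y,u}$ be the conditional law of $S_{i-1}$. Its entries are at least $\gamma$.

Let $\mathcal K$ be the cone of real arrays $A$ such that $bA^x\ge0$ for every $x$ and every probability vector $b$ with entries at least $\gamma$. For $A\in\mathcal K$ define
$$m^A_{\mathbf y}(u,s')=P(\mathbf y,u)\,(b_{\mathbf y,u}A^{x_i})(s'),\qquad
w=b_{\mathbf y,u}A^{x_i}\mathbf 1,\qquad \bar w=\sum_uP(u|\mathbf y)\,w .$$
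Let $\Phi=\phi+\chi$, where
$$\phi(A)=\sum_{\mathbf y,u}P(\mathbf y,u)\,w\log\frac w{\bar w},\qquad
\chi(A)=\sum_{\mathbf y}|m^A_{\mathbf y}|\left[\Psi_n\!\left(\frac{m^A_{\mathbf y}}{|m^A_{\mathbf y}|}\right)-v_n\right].$$
Terms of zero mass are zero.

The sum $\sum_y\phi(A_y)$ is the $i$th term of the directed information. By (3), $v_n+\sum_y\chi(A_y)$ is the optimal value of the later terms. For $J_i$ we may use the same policy up to the input $X_i$ and then continue optimally. Therefore
$$J_{i-1}-J_i\le\sum_y\Phi(A_y)-\sum_\zeta\Phi\Big(\sum_{y:z(y)=\zeta}A_y\Big). \tag{4}$$

Call a nonnegative array *regular* if all its blocks are nonzero and $A(x,s,s')\ge\gamma\sum_{s''}A(x,s,s'')$ throughout.

**Lemma 6.** The function $\Phi$ is continuous, convex and positively homogeneous on $\mathcal K$. It has a subgradient at every regular $A$. The entries in block $x$ of any such subgradient are at most $K\log(e|A|/|A^x|)$ in absolute value.

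*Proof.* Fix continuation laws $Q(t|\mathbf y,u)$ in place of the maxima in $\Psi_n$. Apart from the linear term containing $v_n$, the expression for $\Phi$ becomes
$$\sum_{\mathbf y,u,t,y^n}P(\mathbf y,u)Q(t|\mathbf y,u)\,w'\log\frac{w'}{\bar w'},\qquad
w'=\sum_{s'}(b_{\mathbf y,u}A^{x_i})(s')\,P(y^n|t,s').$$
Here $\bar w'$ is the average of $w'$ over $(u,t)$ given $\mathbf y$. This expression is convex in $A$ by the log-sum inequality. It is also homogeneous in $A$ and jointly continuous in $(A,Q)$. Maximizing over $Q$ gives the first assertion.

Since $0\le w\le|A|$, we have $0\le\phi(A)\le|A|$. Lemma 4 gives $|\chi(A)|\le K_0|A|$.

Now let $A$ be regular. Every entry of $bA^x$ is at least $\gamma^2|A^x|$, so $A$ is interior to $\mathcal K$ and a subgradient $g$ exists. By homogeneity,
$$\langle g,B\rangle\le\Phi(B)\le(1+K_0)|B|\qquad(B\in\mathcal K). \tag{5}$$
This bounds every entry of $g$ from above.

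For the lower bound, differentiate at $A'=A-\frac12A^x$ in the direction $A^x$. At $A'$, on the histories with $x_i=x$, we have $\gamma|A^x|/2\le w\le|A^x|/2$ and $\bar w\le|A|$. The derivative of $\phi$ is therefore
$$2\sum_{\mathbf y,\,u:\,x_i=x}P(\mathbf y,u)\,w\log\frac w{\bar w}\ \ge\ -|A^x|\log\frac{2|A|}{\gamma|A^x|}.$$

The measures $m^{A'}_{\mathbf y}$ and $m^{A^x}_{\mathbf y}$ give the same law to the state given $u$, wherever both charge $u$. Thus they define the same channel from $(u,t)$ to $y^n$. Concavity of mutual information in the input law gives $\chi(A'+\lambda A^x)\ge\chi(A')+\lambda\chi(A^x)$ for $\lambda\ge0$. Since the slope of $\Phi$ increases along the segment from $A'$ to $A$,
$$\langle g,A^x\rangle\ge-|A^x|\left(K_0+\log\frac{2|A|}{\gamma|A^x|}\right).$$

Finally, let $E$ be an array with a single entry 1, located in block $x$. Then $B=A^x-\gamma^2|A^x|E$ belongs to $\mathcal K$, and $|B|\le2|A^x|$. Subtracting (5) from the last display gives the lower bound on $\langle g,E\rangle$. ∎

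### B. Choice of the quantizer

The function $\Phi$ depends on $z$ through the earlier steps. We therefore need a partition that works for a whole class of convex functions. The next lemma is proved in Appendix A.

**Lemma 7.** Let $\theta$ be drawn from a finite weighted family of points in a box in $\mathbb R^d$ with sides $w_1,\dots,w_d$, and let $G,\epsilon>0$. The family has a partition into at most $c_d\prod_l(1+\sqrt{Gw_l/\epsilon})$ cells such that
$$\mathbf E f(\theta)-\mathbf E f(\mathbf E[\theta\,|\,\text{cell}])\le\epsilon$$
for every convex $f$ on $\mathbb R^d$ that is $G$-Lipschitz in each coordinate.

*Proof of Theorem 1.* Let $0<\epsilon\le1$, and let $O$ be the positive constant array with $|O|=1$. Put $\tilde A=A+\epsilon^2|A|O$. This operation commutes with merging letters. Integrating the bound of Lemma 6 from $A$ to $\tilde A$ gives
$$|\Phi(\tilde A)-\Phi(A)|\le K\epsilon^2\log(e/\epsilon)\,|A|\le K\epsilon|A|$$
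for every array $A$ in (4). Since $\sum_y|A_y|=ak$, we may replace all these arrays by their shifted versions at a total cost $K\epsilon$.

Discard the letters with $A_y=0$. Give the point $\theta_y=\tilde A_y/|\tilde A_y|$ the weight $|A_y|/(ak)$. The shifted right side of (4) is at most $2ak$ times the Jensen gap of $\Phi$ for these weighted points.

Put $y$ in class $(x,j)$ if $x$ is the lightest block of $\theta_y$, with ties broken arbitrarily, and its mass lies in $(2^{-j-1},2^{-j}]$. Only $1\le j\le\log_2(2a/\epsilon^2)$ occurs. Within a class, use $|\theta_y|=1$ to eliminate one coordinate outside block $x$. The class then lies in a $d$-dimensional box with one side $2^{-j}$ and all other sides 1.

Choose a supporting function of $\Phi$ at each point of the class, and let $f$ be their maximum. By Lemma 6, $f$ is $Kj$-Lipschitz in each coordinate. It equals $\Phi$ at the points and is at most $\Phi$ at their averages, so its Jensen gap bounds that of $\Phi$.

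Apply Lemma 7 to each class, with normalized weights. The total number of cells is at most
$$K\sum_j(j/\epsilon)^{(d-1)/2}\left(1+\sqrt{j2^{-j}/\epsilon}\right)\le K\epsilon^{-d/2}.$$
The resulting function $z$ does not depend on $i$ or $N$, and it gives $J_{i-1}-J_i\le K\epsilon$ for every $i$. Summing over $i$ and applying Lemma 4 to both $P$ and $P^z$ yields $C_{FB}-C(z)\le K\epsilon$.

For large $L$, choose $\epsilon$ of order $L^{-2/d}$. The remaining values of $L$ are covered by $C_{FB}\le\log a$. ∎

## VI. A Converse for Channels without ISI

The channel in Theorem 2 usually emits a data letter, which renews the state. Occasionally it emits a table letter, whose array is nearly proportional to a fixed one, and then a query letter. We arrange that the best response to the query depends on every direction in which the table can vary.

### A. A one-step problem

Number the inputs $1,\dots,a$ and the states $1,\dots,k$. Define a channel $W(v|x,s)$ as follows.

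- With probability $1-\kappa$, the output is $x$.
- With probability $\kappa$, the output is a pair $(s,\xi)$. Here $\xi$ is a fair bit if $s=1$ and $x\ne1$, and $\xi=0$ otherwise.

For $(U,S)\sim m$ and $X\sim Q(\cdot|U)$, put $\pi=\Pr(S=1)$ and $r=\Pr(X=1|S=1)$. Then
$$I^0(m,Q):=I(U,X;V)=(1-\kappa)H(X)+\kappa I(U;S)+\kappa\pi F(r), \tag{6}$$
where $F(r)=h\big(\frac{1-r}2\big)-(1-r)\log2$ and $h$ is the binary entropy. The function $F$ is strictly concave, and $F'(r)=\log2-\frac12\log\frac{1+r}{1-r}$ is positive for $r<3/5$.

A *test* is a pair $(b,q)$, where $b$ is a positive distribution on the states and $q\in(0,1)^k$ is a column vector. Let $\hat q$ be the stochastic matrix with first column $q$ and all other columns equal to one another. A test, an input law $P_1$ and a positive array $\theta$ determine the law
$$m(u,s)\ \propto\ P_1(u)\,(b\,\theta^u\hat q)(s),\qquad u\in\mathcal X. \tag{7}$$

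Let $P_b$ be the unique input law that maximizes (6) when $U$ is constant and $S\sim b$. For $\lambda\in\mathbb R^a$, let $Q_\lambda(x|u)\propto Q(x|u)e^{\lambda(x)}$, and put
$$g^0(\theta)=\nabla_\lambda I^0(m,Q_\lambda)\big|_{\lambda=0}.$$

**Lemma 8.** *Every direction is detected.* There are $\kappa\in(0,1)$, a positive array $\theta_*$ with $|\theta_*|=1$, and a finite set of tests with the following properties. For each test take $P_1=P_b$, and let $Q$ be any maximizer of $I^0(m,\cdot)$ at $\theta=\theta_*$. Then $X$ has full support and $0<r<1$. Moreover, if $B\ne0$ is an array whose entries sum to zero, then for at least one test the derivative of $g^0$ at $\theta_*$ in the direction $B$ is nonzero. In this derivative, $P_1$ and $Q$ are held fixed.

The proof is in Appendix B.

### B. The channel

Call the distributions $b$ in these tests *labels*. Give them small positive weights $\omega(b)$, and add one further positive label so that $\sum_b\omega(b)b$ is the uniform distribution. Let $\mathcal Q$ be the set of vectors $q$ in the tests.

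Let $\delta\le1/2$ and $\rho$ be small positive constants. In the $d$-dimensional plane of arrays with sum 1, take a cube of side $\rho$ centered at $\theta_*$. Put $J=\lceil(2L)^{1/d}\rceil$, and let $\Theta$ be the set of centers of its $J^d$ equal subcubes. The output letters are as follows.

| Letter | Array entry at $(x,s,s')$ |
|---|---|
| data letter $(v,b)$ | $(1-\delta)\,W(v\mid x,s)\,\omega(b)\,b(s')$ |
| table letter $\theta\in\Theta$ | $\delta\,\theta(x,s,s')/(4kJ^d)$ |
| query letter $q\in\mathcal Q$ | $\delta\,\hat q(s,s')/(4k\,\#\mathcal Q)$ |
| one filler letter | $\delta/k$ minus the sum of the table and query entries |

The filler entries lie in $[\delta/(2k),\delta/k]$. Summing over the letters gives $P(s'|x,s)=1/k$. For small $\rho$, the channel is $\gamma_0$-positive with $\gamma_0$ independent of $L$. At every step, a data letter with label $b$ occurs with probability $(1-\delta)\omega(b)$, whatever the past.

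### C. The loss in one cycle

A *cycle* with horizon $n$ is the output word $\mathbf Y$ that ends at the first data letter or at time $n$, whichever comes first. Let $R_n(b)$ be the maximum of $I(T;\mathbf Y)$ when $S_0\sim b$.

For a function $z$, let $R_n(b,z)$ be the same maximum over a restricted set of trees. In these trees, two table letters in the first position lead to the same subtree whenever they have the same value of $z$. No other restriction is imposed.

**Lemma 9.** If $\delta$ and $\rho$ are small enough in terms of $a$ and $k$, then there is $c>0$ such that
$$\sum_b\big[R_n(b)-R_n(b,z)\big]\ge cL^{-2/d}$$
for all $L$, all $n\ge3$ and all $z$ with at most $L$ values.

*Proof.* Below, $o(1)$ tends to zero with $\delta$ and $\rho$, uniformly in $L$, $n$ and $z$.

For $(U,S_0)\sim m$ with $U\in\mathcal X$, and a tree law $Q(t|u)$, write $I(m,Q)=I(U,T;\mathbf Y)$. The event that the first output is a data letter is independent of $(U,S_0,T)$. Hence, for any positive horizon,
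$$I(m,Q)=(1-\delta)I^0(m,Q)+\delta I^1(m,Q). \tag{8}$$
Here $I^0$ is evaluated at the conditional law of the root, and $I^1$ is the information given that the first output is not a data letter.

With or without this conditioning, the mean cycle length is at most 3. Directed information is at most the entropy of the inputs causally conditioned on the past outputs. In both cases, therefore,
$$I(U,S_0,T;\mathbf Y)\le\log(ak)+3\log a .$$
Let $Q_\lambda$ reweight each tree by $e^{\lambda(\text{root})}$, and let $m$ be given by (7). Lemma 5 then bounds the first and second derivatives of $I$ and $I^1$ in $(\theta,\lambda)$ by a constant $K_1$ that depends only on $a$ and $k$.

For each label, fix a policy that attains $R_n(b,z)$. By (8) with constant $U$, its first input has law $P_1=P_b+o(1)$.

Fix a cell $\zeta$ of the partition of $\Theta$ induced by $z$, and a test $(b,q)$. After the outputs $(\theta,q)$ with $\theta\in\zeta$, the pair $(X_1,S_2)$ has the law (7). Query letters ignore the input. Thus $X_2$ is conditionally independent of $S_2$ given $X_1$, and its conditional law depends on $\theta$ only through $\zeta$. By (3), the rest of the cycle contributes
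$$\Pr(\theta,q\,|\,b)\;I(m,Q),$$
where $U=X_1$ and the tree law $Q=Q_{b,q,\zeta}$ is common to all $\theta\in\zeta$.

The law $Q$ can be changed without affecting any other contribution. It therefore maximizes a weighted average of the functions $I(m,\cdot)$ over $\theta\in\zeta$. By (8), each of these is uniformly within $o(1)$ of the function maximized in Lemma 8. By compactness, the root law of $Q$ is within $o(1)$ of one of the maximizers in that lemma.

Hold these tree laws fixed. For $\theta$ anywhere in the cube, let $g(\theta)$ be the vector obtained by stacking the gradients
$$g_{b,q}(\theta)=\nabla_\lambda I(m,Q_\lambda)\big|_{\lambda=0}$$
over all tests. By Lemma 8 and compactness of the sets of maximizers, the corresponding stacked derivative of $g^0$ at $\theta_*$ has least singular value at least some $2c_1>0$, for every choice of maximizers. By continuity and (8), the derivative of $g$ is within $o(1)$ of one such matrix throughout the cube. Fix $\delta$ and $\rho$ small enough that
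$$\|g(\theta)-g(\theta')\|_2\ge c_1\|\theta-\theta'\|_2 .$$

Distinct grid points are at least $\rho/J$ apart, so at most one point of $\zeta$ has $\|g(\theta)\|_2<c_1\rho/(2J)$. There are at most $L\le J^d/2$ cells. Hence at least half of all grid points satisfy the reverse inequality, each for the map $g$ of its own cell.

With perfect feedback, the encoder can choose $\lambda$ separately after each $(\theta,q)$. The bound on second derivatives shows that it gains at least $c_2\|g_{b,q}(\theta)\|_2^2$ by doing so. Also, $\Pr(\theta,q\,|\,b)\ge c_3\delta^2J^{-d}$. Summing over the tests and grid points gives a total gain of at least $c_1^2c_2c_3\delta^2\rho^2/(8J^2)$, which is of order $L^{-2/d}$. ∎

### D. Proof of Theorem 2

Take a uniform initial state and any policy that uses the schedule $\mathbf z$. In
$$I(X^N\to Y^N)=\sum_j\sum_{y^{j-1}}P(y^{j-1})\,I(X^j;Y_j|y^{j-1}),$$
group the terms by the longest prefix $y^t$ of $y^{j-1}$ that ends in a data letter.

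If that letter has label $b$, then given $y^t$ the state $S_t$ has law $b$ and is independent of $X^t$. By (3), the group contributes at most $P(y^t)R_{N-t}(b,z_{t+1})$. The terms with no such prefix contribute at most $R_N(\text{uniform})$.

With perfect feedback, the encoder can attain the unrestricted optimum in all groups at once. The probabilities of the labels do not depend on the policy. The maximal directed information with perfect feedback therefore exceeds that with the schedule by at least
$$\sum_{t=1}^{N-3}(1-\delta)\sum_b\omega(b)\big[R_{N-t}(b)-R_{N-t}(b,z_{t+1})\big]\ \ge\ c'(N-3)L^{-2/d},$$
by Lemma 9. Divide by $N$, and apply Lemma 4 and (2). ∎

## VII. A Channel That Needs Every Output Letter

We now prove Theorem 3. The channel has a useful state that can be entered safely only after a long run of outputs that counts upward modulo $M$. Merging any two letters prevents the encoder from recognizing such a run.

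### A. Construction

Choose distinct unit vectors $v_y\in\mathbb R^2$, $y\in\mathbb Z_M$, with both coordinates at least $1/2$. Put $V_y=v_{y-1}v_y^{\mathsf T}$. A product $V_{y_1}\cdots V_{y_n}$ has operator norm at most 1, with equality exactly when $y_{i+1}=y_i+1$ for all $i$. Call such a word a *counting word*.

For a cell $\zeta$ of a function $z$, let $\bar V_\zeta$ be the average of $V_y$ over $y\in\zeta$. Suppose that $z$ is not one-to-one. Then every product of cells $\zeta_1\times\dots\times\zeta_M$ contains a word that is not counting. Indeed, a counting word of length $M$ contains every letter, so one of its letters can be changed within its cell.

It follows that every product of $M$ matrices $\bar V_\zeta$ has norm less than 1. There are finitely many partitions, so there is $\vartheta\in(0,1)$, depending only on $M$, such that
$$\|\bar V_{\zeta_1}\cdots\bar V_{\zeta_n}\|\le\vartheta^{\,n-M} \tag{9}$$
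for all $n$ and all $z$ that are not one-to-one.

The states are $\mathsf G$ (good), $\mathsf B$ (bad), $\mathsf I$ (idle), $\mathsf R$, $\mathsf A_1$ and $\mathsf A_2$. In state $\mathsf G$ the output equals the input $x\in\{0,1\}$. In all other states it is uniform on $\mathbb Z_M$. Given the output $y$, the state moves as follows, with all unassigned probability going to $\mathsf I$.

| State | Input 0 | Input 1 |
|---|---|---|
| $\mathsf A_j$ | to $\mathsf A_l$ with probability $V_y(j,l)/2$ | to $\mathsf G$ |
| $\mathsf R$ | to $\mathsf R$ with probability $\vartheta/2$ | to $\mathsf B$ |
| $\mathsf I$ | stays | to $\mathsf A_1$ with probability $\eta/2$, to $\mathsf R$ with probability $1/2$ |
| $\mathsf G$, $\mathsf B$ | stays | stays |

This move may be overridden by a *redraw*, independently of the output. A redraw has probability $\beta D^{-3}$ when the previous state is $\mathsf G$, and probability $\beta$ otherwise. It selects each of $\mathsf B,\mathsf R$ with probability $1/4$, each of $\mathsf G,\mathsf A_1,\mathsf A_2$ with probability $\eta/8$, and $\mathsf I$ otherwise. The redraws make the channel $\gamma$-positive for some $\gamma>0$.

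We choose the large integer $D$ first, then $\eta\in(0,1]$, and finally $\beta$.

### B. Converse

Let $z$ be a function that is not one-to-one, and start in $\mathsf I$. Fix a message and a feedback sequence $\zeta_1,\dots,\zeta_t$, and hence the inputs. Classify the paths that end in $\{\mathsf A_1,\mathsf A_2\}$ or in $\mathsf R$ by the last time $j$ at which they entered, either from $\mathsf I$ or by a redraw.

The probability of entering $\{\mathsf A_1,\mathsf A_2\}$ at time $j$ is $\eta$ times that of entering $\mathsf R$. Survival until time $t$ requires all the intervening inputs to be 0. Jointly with the given feedback, it has probability
$$\prod_{i=j+1}^t\frac{(1-\beta)\,\#\zeta_i}{2M}$$
times a further factor. For $\mathsf R$ this factor is $\vartheta^{t-j}$. For $\mathsf A_l$ it is a row sum of $\bar V_{\zeta_{j+1}}\cdots\bar V_{\zeta_t}$, which by (9) is at most $2\vartheta^{t-j-M}$.

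Put $\eta_1=2\eta\vartheta^{-M}$. The next input is determined by the message and the feedback, so
$$\Pr\big(S_t\in\{\mathsf A_1,\mathsf A_2\},X_{t+1}=1\big)\le\eta_1\Pr\big(S_t=\mathsf R,X_{t+1}=1\big).$$

Let $n_{\mathsf G}$ and $n_{\mathsf B}$ be the expected numbers of entries into $\mathsf G$ and $\mathsf B$ in $N$ steps. We count each redraw as an exit followed by an entry. Then
$$\beta D^{-3}\sum_{t<N}\Pr(S_t=\mathsf G)\overset{(a)}\le n_{\mathsf G}\overset{(b)}\le\eta_1n_{\mathsf B}\overset{(c)}\le\eta_1(1+\beta N).$$
Steps (a) and (c) compare entries with exits. Step (b) follows from the previous display and the redraw probabilities.

Outside $\mathsf G$, the output is uniform given the message and the whole past. The information between the message and $Y^N$ is therefore at most $\log M\sum_{t<N}\Pr(S_t=\mathsf G)$. Fano's inequality gives
$$C(z)\le\eta_1D^3\log M,$$
which is at most $\epsilon$ for small $\eta$.

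### C. Achievability with one periodic bit

Use the schedule $z_i(y)=1\{y\equiv i\}$. A *round* consists of the input 1, then $n$ zeros, then one decision symbol, then $w$ zeros. The decision symbol is 1 exactly when all $n$ feedback bits from the first run of zeros equal 1.

First ignore redraws. A round that starts in $\mathsf I$ ends

- in $\mathsf G$ with probability at least $p_0=\frac\eta4(2M)^{-n}$;
- in $\mathsf B$ with probability $\frac12\vartheta^n(2M)^{-n}$;
- in $\{\mathsf A_1,\mathsf A_2,\mathsf R\}$ with probability at most $(3/4)^w$.

Choose $n$ and then $w$ so that the last two quantities are at most $p_0/2$ each. When rounds are repeated, the first one that does not end in $\mathsf I$ ends in $\mathsf G$ with probability at least $1/2$.

A redraw selects $\mathsf I$ with probability at least $1/8$. The current round then contains at most one more input 1, followed by $w$ zeros, so it ends in $\mathsf I$ with probability at least $1/2$. Hence there is $n_0$, independent of $\beta$, with the following property. If further redraws are suppressed, the state reaches $\mathsf G$ within $n_0$ steps of a redraw with probability at least $1/64$.

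Let $1/\beta$ be a multiple of $M$ that is at least $2n_0$. Within $1/\beta$ steps, either a redraw or a visit to $\mathsf G$ occurs with probability at least $1/2$. Also, $(1-\beta)^{n_0}\ge1/2$. So in any $2/\beta$ consecutive steps, $\mathsf G$ is visited with conditional probability at least $1/256$.

In a block of length $N=2D^2/\beta$, run rounds for the first $N/D$ steps and send uncoded uniform bits afterwards. From every initial state, all these bits arrive correctly except with probability at most
$$e_D=(255/256)^D+N\beta D^{-3}=(255/256)^D+2/D .$$

Since $M$ divides $N$, repeating this block protocol defines an FSC without feedback, with six states, from data words to output blocks. Fano's inequality and (1), applied to one use of that channel, give
$$C(\mathbf z)\ge(1-e_D)(1-1/D)\log2-\frac{\log12}{N}.$$
As $N\ge D$, this is at least $\log2-\epsilon$ for a choice of $D$ that depends only on $\epsilon$. ∎

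## VIII. Conclusion and Future Work

When the decoder sees the state of a strongly connected FSC, $k$ feedback levels attain the feedback capacity [2]. When the state is hidden and the positivity bound $\gamma$ is fixed and small, the worst-case loss with $L$ levels is $\Theta(L^{-2/(ak^2-1)})$. Time-varying schedules do not improve this order. Without a fixed $\gamma$, a six-state channel with ISI can need every output letter in its time-invariant feedback.

Two questions remain. We have not determined how the constant in Theorem 1 grows as $\gamma\to0$, or whether it stays bounded on channels without ISI. Also, our converses concern functions of a single output. Functions of several consecutive outputs, which are also considered in [2], may achieve a better exponent.

## References

[1] C. E. Shannon, "The zero error capacity of a noisy channel," *IRE Trans. Inform. Theory*, vol. 2, 1956.

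[2] H. Permuter, T. Weissman and A. Goldsmith, "Finite state channels with time-invariant deterministic feedback," arXiv:cs/0608070, 2006; *IEEE Trans. Inform. Theory*, vol. 55, 2009. Section numbers refer to the 2006 version.

[3] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[4] J. Massey, "Causality, feedback and directed information," *Proc. ISITA*, 1990.

[5] V. K. N. Lau, Y. Liu and T.-A. Chen, "Capacity of memoryless channels and block-fading channels with designable cardinality-constrained channel state feedback," *IEEE Trans. Inform. Theory*, vol. 50, 2004.

[6] H. Asnani, H. Permuter and T. Weissman, "To feed or not to feed back," arXiv:1011.1607.

[7] I. Tal, "On the construction of polar codes for channels with moderate input alphabet sizes," *IEEE Trans. Inform. Theory*, vol. 63, 2017.

[8] A. Kartowsky and I. Tal, "Greedy-merge degrading has optimal power-law," arXiv:1703.04923.

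[9] S.-P. Hsu, D.-M. Chuang and A. Arapostathis, "On the existence of stationary optimal policies for partially observed MDPs under the long-run average cost criterion," *Systems & Control Letters*, vol. 55, 2006.

[10] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory*, vol. 10, 1974.

[11] R. Arya, S. Arya, G. D. da Fonseca and D. M. Mount, "Optimal bound on the combinatorial complexity of approximating polytopes," *Proc. SODA*, 2020.

[12] R. Freivalds, "Probabilistic two-way machines," *Proc. MFCS*, 1981.

[13] H. Gimbert and Y. Oualhadj, "Probabilistic automata on finite words: Decidable and undecidable problems," *Proc. ICALP*, 2010.

[14] D. Elkouss and D. Pérez-García, "Memory effects can make the transmission capability of a communication channel uncomputable," arXiv:1601.06101.

[15] C. A. Rogers and G. C. Shephard, "The difference body of a convex body," *Arch. Math.*, vol. 8, 1957.

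## Appendix A. Proof of Lemma 7

Here $c_d$ denotes constants that depend only on $d$, and $\mu$ denotes the weights of the points.

*Reduction.* It suffices to partition a subfamily of mass at least $1/2$, with the stated bounds on the number of cells and on their contribution to the gap. To see this, apply that statement repeatedly to the normalized remainder, with tolerance $\epsilon_t=\frac\epsilon4(3/2)^t$ in round $t=0,1,\dots$. Once $\epsilon_t\ge dG\max_lw_l$, put all remaining points in one cell. The total gap is at most $\sum_t2^{-t}\epsilon_t\le\epsilon$. Before the last round, the factor in the cell count that belongs to the longest side is at most $(1+\sqrt d)\sqrt{G\max_l w_l/\epsilon_t}$. The counts therefore sum geometrically.

Rescale the function and the coordinates so that $\epsilon=1$, the box is contained in $\prod_l[0,r_l]$, and $f$ is $r_l$-Lipschitz in coordinate $l$. We may take $r_l=1+\sqrt{Gw_l/\epsilon}$, in the original units. Let $\mathcal F$ be the convex class of such convex functions, and put $R=\prod_lr_l$. Define
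$$\psi_f(x,v)=f(x+v)+f(x-v)-2f(x).$$
This is linear in $f$. As a function of $v$, it is even and convex and vanishes at $0$.

*Step 1: one function.* We claim that for each $f\in\mathcal F$ there is a map $c$ from the family to itself, with at most $c_dR$ values, such that
$$\psi_f\big(x,4d(c(x)-x)\big)\le1\quad\text{for every point }x. \tag{10}$$

Put $\hat f=f+\frac12\|\cdot\|_2^2$ and $M(x)=\{v:\psi_{\hat f}(x,v)\le1\}$. This is a symmetric convex body inside the unit ball. For $u\in\frac12M(x)$,
$$\tfrac14M(x)\subset M(x+u)\subset2M(x). \tag{11}$$
For the first inclusion, subtract a supporting affine function at $x$. Then $\hat f\ge0$ everywhere and $\hat f\le1$ on $x+M(x)$. Hence $\psi_{\hat f}(x+u,v)\le2$ for $v\in\frac12M(x)$. The second inclusion follows from the convexity inequality
$$\psi_{\hat f}(x,v/2)\le\tfrac12\psi_{\hat f}(x+u,v)+\psi_{\hat f}(x,u).$$

Let $\Delta(x)$ be the convex set of vectors $p$ such that $\hat f(y)\ge\hat f(x)+\langle p,y-x\rangle-1$ for all $y$. With the same normalization at $x$, we have $0\in\Delta(x)$. Let $v$ lie on the boundary of $M(x)$, and choose its sign so that $\hat f(x+v)\ge1/2$. A subgradient $g$ at $x+v$ satisfies $\langle g,v\rangle\ge1/2$, and $g/(2\langle g,v\rangle)$ belongs to $\Delta(x)$. Hence $\Delta(x)-\Delta(x)$ contains half the polar body of $M(x)$.

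The Rogers–Shephard inequality [15] gives $\operatorname{vol}(\Delta-\Delta)\le4^d\operatorname{vol}\Delta$. By John's theorem, the product of the volumes of a symmetric convex body and its polar is bounded below in terms of $d$. Thus
$$1/\operatorname{vol}M(x)\le c_d\operatorname{vol}\Delta(x).$$

Return to the unnormalized $\hat f$, and let $x$ range over the box enlarged by 1. Every $p\in\Delta(x)$ satisfies $|p_l|\le5r_l$. For fixed $p$, strong convexity confines the points $x$ with $p\in\Delta(x)$ to a ball of radius $\sqrt2$. By Fubini's theorem, the measure $dx/\operatorname{vol}M(x)$ gives the enlarged box mass at most $c_dR$.

Put $\tau=1/(36d)$, and choose a maximal subfamily of points whose sets $x+\tau M(x)$ are disjoint. By (11), each such set has measure at least $(\tau/2)^d$, so at most $c_dR$ points are chosen. The set of any point $x$ meets that of some chosen point $c(x)$. Applying (11) at a common point gives $M(c(x))\subset8M(x)$. Hence $c(x)-x\in9\tau M(x)$, which proves (10).

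*Step 2: all functions.* There are finitely many maps $c$ with at most $c_dR$ values. Put $\xi_x=4d(c(x)-x)$. As $f$ ranges over $\mathcal F$, the vectors
$$\Big(\sum_x\mu(x)\psi_f(x,\xi_x)\Big)_c$$
form a convex set. By Step 1, this set contains no vector with all coordinates greater than 1. A separating hyperplane gives a random map $c$ such that
$$\sum_x\mu(x)\,\mathbf E\,\psi_f(x,\xi_x)\le1\qquad\text{for all }f\in\mathcal F.$$

Let $Z_x=\{\mathbf E[\sigma(c)\xi_x]:|\sigma|\le1\}$. Jensen's inequality gives $\psi_f(x,v)\le\mathbf E\psi_f(x,\xi_x)$ for every $v\in Z_x$.

The set $Z_x$ is the unit ball of a norm on its span. Choose an Auerbach basis for this norm, that is, a basis of unit vectors whose coordinate functionals $e_l^*$ have norm 1. Then $\mathbf E|e_l^*(\xi_x)|=\max_{Z_x}e_l^*=1$, so $\mathbf E\|\xi_x\|_{Z_x}\le d$. By Markov's inequality, $2(c(x)-x)\in Z_x$ with probability at least $1/2$.

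Fix a realization of $c$ for which this holds on a subfamily $E$ of mass at least $1/2$. Then
$$\sum_{x\in E}\mu(x)\,\psi_f\big(x,2(c(x)-x)\big)\le1\qquad\text{for all }f\in\mathcal F. \tag{12}$$

*Step 3: the gap.* Partition $E$ by the value of $c$. For a cell with center $c$, take a subgradient $g$ of $f$ at $c$. The gap of the cell is at most
$$\sum_{x\in\text{cell}}\mu(x)\big[f(x)-f(c)-\langle g,x-c\rangle\big].$$
Put $v=c-x$, and subtract a supporting affine function at $x$. The bracket is then at most $f(x+2v)-2f(x+v)\le\psi_f(x,2v)$. Now (12) completes the proof. ∎

## Appendix B. Proof of Lemma 8

Under (7), write
$$p(u)=\Pr(U=u),\qquad \pi_u=\Pr(S=1|U=u)=\frac{b\theta^uq}{b\theta^u\mathbf 1},\qquad \alpha=\Pr(X=1).$$

*Step 1: the array.* For each input $x$, put
$$\tau_x=\frac x{a+1},\qquad \ell_x(\tau)=\frac12+\frac{2\tau\tau_x-\tau_x^2}8 .$$
Then $\ell_x(\tau_x)>\ell_u(\tau_x)$ for $u\ne x$.

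Form a stochastic matrix whose first column has entry $\ell_x(1)$ in row 1 and $\ell_x(0)$ in the other rows. Spread the remaining mass of each row equally. This matrix is positive and has rank two. Multiply its row $s$ by
$$1+\sigma e_x\big(\tau_*-1\{s=1\}\big),\qquad e=(1,\dots,1,1-a),\qquad\tau_*=\frac{a-1/2}{a+1},$$
where $\sigma>0$ is small. After a common normalization, these matrices are the blocks $\theta_*^x$.

Choose a positive distribution $b_x$ with $b_x(1)=\tau_x$, and let $q_*=(0.55,0.5,\dots,0.5)^{\mathsf T}$. For the test $(b_x,q_*)$ with uniform $P_1$, we have $a\,p(u)=1+\sigma e_u(\tau_*-\tau_x)$. For small $\sigma$, it follows that:

- $\pi_x>\pi_u$ for all $u\ne x$, and $\pi_x<1.1\,\pi$;
- $p(x)>1/a$;
- $a\,p(\mathcal U)$ is not an integer for any nonempty proper subset $\mathcal U\subset\mathcal X$.

*Step 2: the maximizers.* As $\kappa\to0$, both $P_b$ and the law of $X$ under any maximizer of (6) tend to the uniform law, uniformly over tests. Fix a small $\kappa$ and a small convex product neighborhood $O_x$ of each $(b_x,q_*)$. For every test in $O_x$, with $P_1=P_b$, the first item above still holds. In addition, every maximizer satisfies
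$$0<\alpha<p(x),\qquad 1.1\,\alpha<\tfrac35,\qquad p(\mathcal U)\notin\tfrac{1-\alpha}{a-1}\,\mathbb Z \tag{13}$$
for all nonempty proper $\mathcal U$.

For fixed $\alpha$, the entropy $H(X)$ is largest exactly when the inputs other than 1 are equally likely. The number $r$ is largest exactly when $Q(1|u)=0$ for $u\ne x$. These two conditions are compatible, and $F$ is strictly increasing in the relevant range. Every maximizer therefore satisfies both. Thus $r=\alpha\pi_x/\pi$, and the assertions about full support and $r$ follow.

The first-order condition in $\alpha$ is
$$(1-\kappa)\log\frac{(a-1)\alpha}{1-\alpha}=\kappa\pi_xF'(r). \tag{14}$$
It determines $\alpha$ uniquely, since the left side increases with $\alpha$ and the right side decreases.

The bipartite graph that joins $u$ to $x'$ when $Q(x'|u)>0$ is connected. Otherwise, a component that does not contain $x'=1$ would violate the last condition in (13).

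*Step 3: a necessary condition.* Hold $P_1$ and $Q$ fixed, and let $\theta$ vary. Differentiating (6) gives, for $\ell\in\mathbb R^a$,
$$\langle g^0,\ell\rangle=\sum_up(u)\operatorname{Cov}_{Q(\cdot|u)}\big(\ell(X),\Gamma(X)\big),$$
where
$$\Gamma(x')=-(1-\kappa)\log\Pr(X=x')+\kappa\pi_xF'(r)\,1\{x'=1\}.$$
At $\theta_*$, the vector $\Gamma$ is constant by (14).

Let a dot denote the derivative at $\theta_*$ in the direction $B$, and suppose that $\dot g^0=0$. Taking $\ell=\dot\Gamma$ shows that $\dot\Gamma$ has zero variance under every $Q(\cdot|u)$. By connectedness, $\dot\Gamma$ is constant. In particular, the probabilities of the inputs other than 1 all have derivative $-\dot\alpha/(a-1)$.

The equation $\dot\Gamma(1)=\dot\Gamma(2)$, together with (14), now reads
$$-\frac{D_1}{1-\alpha}+\log\frac{(a-1)\alpha}{1-\alpha}\left[D_2+D_3\frac{rF''(r)}{F'(r)}\right]=0, \tag{15}$$
where
$$D_1=\frac{\dot p(x)}{p(x)},\qquad D_2=\frac{\dot\pi_x}{\pi_x},\qquad D_3=D_1+D_2-\frac{\dot\pi}\pi .$$
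Equation (15) is linear in $B$ and does not depend on which maximizer was chosen.

*Step 4: the conditions force $B=0$.* Suppose that (15) holds for every test in every $O_x$. Multiply $q$ by a scalar close to 1. This leaves $D_1,D_2,D_3$ and $\pi_x/\pi$ unchanged, while by (14) it moves $\alpha$ through an interval. By analyticity, (15) holds with $r=\alpha\pi_x/\pi$ for all $0<\alpha<3\pi/(5\pi_x)$.

This range contains $1/a$, and setting $\alpha=1/a$ gives $D_1=0$. The bracket in (15) then vanishes identically, and letting $r\to0$ gives $D_2=0$.

Since $D_2=0$ for an open set of $q$, we have $bB^x=\nu(b)\,b\theta_*^x$ for some scalar $\nu(b)$. This holds for all $b$ in an open convex set of distributions. If $b\theta_*^x$ and $b'\theta_*^x$ are linearly independent, then applying the relation to $(b+b')/2$ gives $\nu(b)=\nu(b')$. As $\theta_*^x$ has rank two, such $b'$ are dense. Hence $B^x=\nu_x\theta_*^x$ for a constant $\nu_x$, for every $x$.

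Now $D_1=0$ says that $\nu_x=\sum_up(u)\nu_u$ for the tests in $O_x$, and all $p(u)$ are positive. Choosing $x$ with the largest $\nu_x$ shows that all the $\nu_u$ are equal. Thus $B$ is a multiple of $\theta_*$. Its entries sum to zero, so $B=0$.

The linear conditions (15) therefore have no common nonzero solution in the $d$-dimensional space of arrays with sum zero. Some $d$ of them already have none, and the corresponding tests prove the lemma. ∎
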